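\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}

\title{Stable benefit allocation in scheduled mixed-energy truck platooning:\\ A grace-period approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies benefit allocation among fuel-powered and electric trucks that follow fixed routes through many hubs and may wait at most $\Delta$ in total. The core of this game can be empty. We show that exact stability is restored by a bounded \emph{grace period}, that is, extra uncharged waiting time that is available to the full agreement but not to coalitions that leave it. Suppose that platoon sizes are unrestricted and that follower savings do not depend on position and differ by at most a factor $\rho$ on each road. Then a grace period of $(\rho+1)\Delta$ suffices on every network with a consistent clock, such as a corridor or a one-way tree with common driving times and no compulsory stops. The bound is independent of the numbers of trucks and hubs, and the schedule and payoffs are computed in polynomial time. Some networks in this class require $(\rho-1)\Delta/2$. A grace period of order $\rho\Delta$, with a suitably extended $\rho$, also suffices for savings that increase with position, and under a platoon size limit if the agreement may exceed it threefold. In the basic model on general acyclic networks, the worst-case grace period is proportional to the depth of the network.
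\end{abstract}

\noindent\textit{Keywords:} Mixed-energy truck platoon; coalitional game; core stability; departure time scheduling.

\section{Introduction}\label{sec:intro}

Trucks that drive in a platoon save energy, but almost all of the saving goes to the followers. Carriers therefore need an agreement on how to share it. Electrification adds a second asymmetry. An electric truck (ET) typically saves less money by following than a fuel-powered truck (FPT), so it is the cheaper leader, and the value of a platoon depends on its composition.

\citet{Bai2025a} modeled this situation as a coalitional game among trucks that are ready at the same hub at the same time. They gave explicit core allocations and determined when the Shapley value is one of them. Their follow-up work \citep{Bai2025b} treats platoon size limits by a least-core allocation. The two papers name departure time scheduling and multi-hub coordination as the next steps. These steps change the problem considerably. A truck that waits for one partner can miss another at the next hub, and an ET that leads one departure is unavailable for the following one. The core may then be empty, in which case no division of the benefit holds the fleet together.

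Existing work either leaves the allocation aside or relaxes stability. \citet{Wang2025} computed suboptimal schedules and leader assignments for a mixed fleet by dynamic programming, and \citet{ChenHall2026} classified the complexity of several platooning problems. \citet{Bouchery2022} and \citet{Chen2023} developed cost allocations that are approximately stable. In general games, stability can be bought with an outside payment \citep{Bachrach2009}. To our knowledge, no exact stability guarantee is known for scheduled mixed-energy platooning over many hubs.

In this paper, we keep every coalition constraint and the budget constraint exact, and relax the schedule instead. Trucks in the agreement receive a grace period $g$, for example a later delivery slot. A coalition that leaves may schedule itself optimally, but must keep its original deadlines. We ask how large $g$ must be. A regular timetable with period $g$ is easily seen to lose only a fraction of order $\Delta/g$ of the savings, which gives approximate stability. For exact stability, the platoons that the timetable merges must pay in full for those that it breaks. The difficulty is that a merger may gain only an electric saving, whereas a break may cost a fuel saving. The main contributions are as follows.

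\begin{itemize}
\item For position-independent savings and unrestricted platoon size, we prove that $g=(\rho+1)\Delta$ suffices on networks with a consistent clock, and $r$ times this amount on networks that consist of $r$ such layers (Theorem~\ref{thm:flat}). Two-way trees have two layers. The agreement is found in polynomial time, and it earns at least the optimal benefit of the original scheduling problem.

\item We extend the guarantee, with larger constants, to savings that are nondecreasing in the position within a platoon. If platoons are limited to $M$ trucks, the guarantee holds when the agreement may use platoons of size $3M$ (Theorem~\ref{thm:general}).

\item For position-independent savings and unrestricted size, we show that $g=L\Delta$ suffices on acyclic networks of depth $L$, for every $\rho$. On a single road with equal tolerances and no waiting costs, the core itself is nonempty (Proposition~\ref{prop:depth}).

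\item We prove that the linear dependence on $\rho$, the linear dependence on $L$, and some increase of the size limit are all necessary (Theorem~\ref{thm:lower}). For one layer, the upper and lower bounds differ by a factor that tends to $2$ as $\rho$ grows.
\end{itemize}

The approach draws on several known ideas. Giving the planner more resources than the benchmark is the resource augmentation of \citet{Kalyanasundaram2000}, and restoring stability by perturbing constraints appears in matching markets \citep{Nguyen2018}. The payoffs come from the duality argument of \citet{Owen1975}. The timetable uses the shifting technique of \citet{Hochbaum1985}, and Proposition~\ref{prop:depth} adapts the rounding for facility location on a line in \citet{Goemans2004}. The new ingredients are the analysis showing that the shifted timetable loses nothing, and the lower bounds.

Section~\ref{sec:model} formulates the game. Section~\ref{sec:payoff} computes payoffs that no coalition can block, and Section~\ref{sec:schedule} constructs schedules that earn enough to pay them. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:example} gives a numerical example, and Section~\ref{sec:conclusion} concludes.

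\textit{Notation:} We write $x(\cS)=\sum_{i\in\cS}x_i$ and $z^+=\max\{z,0\}$. The symbol $|\cdot|$ denotes the cardinality of a set of trucks and the Lebesgue measure of a set of real numbers. Running times refer to rational input.

\section{Problem formulation}\label{sec:model}

\subsection{Scheduled mixed-energy truck platooning}

Let $\cN=\{1,\dots,N\}$, $N\ge2$, be the set of trucks. Each truck has a fixed route, which is a sequence of distinct directed road segments between hubs. Truck $i$ enters segment $e$ at the nominal time $a_{i,e}$ if it never waits voluntarily. It may wait at its origin and at later hubs. It tolerates a total delay $\Delta_i\in[0,\Delta]$, where $\Delta>0$, and pays $\kappa_i\ge0$ per unit of delay.

A platoon is an ordered group of trucks that enter a segment together, and a lone truck counts as a platoon. Platoons may be re-formed at every hub. In position $p$ on segment $e$, truck $i$ saves $s_{i,e}(p)$, where
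\[
0=s_{i,e}(1)<s_{i,e}(2)\le\dots\le s_{i,e}(N).
\]
The savings are \emph{flat} if $s_{i,e}(p)=\epsilon_{i,e}$ for all $p\ge2$. The model of \citet{Bai2025a} is flat, with one value $\epsilon_{\rm E}$ for ETs and one value $\epsilon_{\rm F}>\epsilon_{\rm E}$ for FPTs. Heterogeneity is measured by
\begin{equation}\label{eq:rho}
\rho:=\max_e\ \frac{\sum_{p=1}^N\max_i\big(s_{i,e}(N)-s_{i,e}(p)\big)}{\min_i s_{i,e}(2)}\ \ge 1,
\end{equation}
where $i$ ranges over the trucks that use $e$. For flat savings, $\rho$ is the largest ratio between two savings on the same segment. In particular, $\rho\le\epsilon_{\rm F}/\epsilon_{\rm E}$ for two types.

\begin{definition}[Plan]\label{def:plan}
A plan for $\cS\subseteq\cN$ with grace period $g\ge0$ consists of

\noindent (1) delays $d_{i,e}\in[0,\Delta_i+g]$, $i\in\cS$, that are nondecreasing along each route;

\noindent (2) for each segment $e$, a partition of its users in $\cS$ into platoons, such that the members of a platoon have the same entry time $a_{i,e}+d_{i,e}$.

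\noindent Its benefit is the sum of all savings minus $\sum_{i\in\cS}\kappa_i(d_i-g)^+$, where $d_i$ is the delay of truck $i$ on its last segment.
\end{definition}

The network enters our bounds through the following notion.

\begin{definition}[Layers and depth]\label{def:layers}
An instance has $r$ layers if each segment can be given a layer $h_e\in\{0,\dots,r-1\}$ and a clock offset $\pi_e\in\mathbb{R}$ such that, whenever $e'$ directly follows $e$ on the route of truck $i$, either

\noindent (1) $h_{e'}>h_e$, or

\noindent (2) $h_{e'}=h_e$ and $a_{i,e'}-\pi_{e'}=a_{i,e}-\pi_e$.

\noindent It has depth at most $L$ if $L$ layers can be chosen so that (1) always holds.
\end{definition}

One layer means that the network has a consistent clock. Suppose that all trucks have the same driving times and make no compulsory stops en route. Then corridors, trees of one-way roads, and networks of shortest paths to or from one terminal have one layer, with offsets given by accumulated driving times. A tree of two-way roads has two layers: the segments directed toward a fixed root, and those directed away from it. An acyclic network whose longest path has $L$ segments has depth at most $L$, whatever the driving and charging times.

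\subsection{Coalitional game formulation}

Let $M\in\{2,3,\dots\}\cup\{\infty\}$ be the platoon size limit. The worth $v(\cS)$ is the largest benefit of a plan for $\cS$ with grace period $0$ and platoons of size at most $M$.

\begin{definition}[Stable agreement]\label{def:stable}
A $g$-stable agreement is a plan for $\cN$ with grace period $g$, together with a payoff vector $x\in\mathbb{R}^N$, such that $x(\cN)$ equals the benefit of the plan and $x(\cS)\ge v(\cS)$ for all $\cS\subseteq\cN$.
\end{definition}

The payoff vectors of $0$-stable agreements that respect the size limit form the core of $(\cN,v)$. We address two questions:
\begin{itemize}
\item[(i)] How large must $g$ be for a $g$-stable agreement to exist?
\item[(ii)] Can such an agreement be found without enumerating coalitions or schedules?
\end{itemize}

\begin{remark}\label{rem:grace}
The grace period is conditional on staying in the agreement, as is the outside payment in \citet{Bachrach2009}. If $\kappa_i=0$, it is simply an extension of the deadline. If $\kappa_i>0$, Definition~\ref{def:plan} also waives the charge for the first $g$ units of delay. This is appropriate for a lateness penalty, whereas a wage cost would have to be reimbursed.
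\end{remark}

\section{Stable payoff allocation}\label{sec:payoff}

This section computes payoffs that satisfy all coalition constraints. They come from a relaxation in which the segments are linked only through the \emph{mean} delays of the trucks.

Let $I_{i,e}=[a_{i,e},a_{i,e}+\Delta_i]$ be the window of truck $i$ on segment $e$. A \emph{fractional plan} gives, for each segment, a finite list of platoons of size at most $M$. Each platoon has a positive weight and an entry time that lies in the windows of all its members. The platoons that contain a given user $i$ of the segment have total weight one. We write $m_{i,e}$ for the weighted mean of their entry times, and require the mean delay $\mu_{i,e}=m_{i,e}-a_{i,e}$ to be nondecreasing along the route. The value of the fractional plan is its weighted saving minus $\sum_i\kappa_i\mu_i$, where $\mu_i$ is the mean delay on the last segment.

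\begin{lemma}\label{lem:lp}
One can compute in polynomial time a fractional plan, of value $V^*$, and a vector $q\in\mathbb{R}^N$ such that $q(\cN)=V^*$ and $q(\cS)\ge v(\cS)$ for all $\cS\subseteq\cN$.
\end{lemma}

\begin{proof}
Let $T_e$ be the set of window endpoints on $e$. We use nonnegative variables $z_i$, $y_{e,t,n}$ and $w_{i,e,t,n,p}$, where $t\in T_e$ and $1\le p\le n\le\min\{M,N\}$. The variable $w_{i,e,t,n,p}$ exists only if truck $i$ uses $e$ and $t\in I_{i,e}$. It is the weight with which $i$ takes position $p$ in a platoon of size $n$ at time $t$. Impose
\begin{equation}\label{eq:lp}
\sum_i w_{i,e,t,n,p}=y_{e,t,n},\qquad
\sum_p w_{i,e,t,n,p}\le y_{e,t,n},\qquad
\sum_{t,n,p}w_{i,e,t,n,p}=z_i,
\end{equation}
the last for every segment $e$ on the route of $i$. Require also that $\mu_{i,e}:=\sum_{t,n,p}(t-a_{i,e})w_{i,e,t,n,p}$ be nondecreasing along each route. These constraints define a polyhedral cone of polynomial size. Let $V^*$ be the maximum of
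\[
f:=\sum_{i,e,t,n,p}s_{i,e}(p)\,w_{i,e,t,n,p}-\sum_i\kappa_i\mu_i
\]
over the cone subject to $z_i=1$ for all $i$. This program is feasible and bounded.

(S1) \emph{The fractional plan.} If $y_{e,t,n}>0$ in an optimal solution, then the numbers $w_{i,e,t,n,p}/y_{e,t,n}$ form a fractional matching of trucks to positions that fills all $n$ positions. The bipartite matching polytope is integral, so this matching can be decomposed in polynomial time into a convex combination of platoons. Multiplying the coefficients by $y_{e,t,n}$ gives a fractional plan of value $V^*$.

(S2) \emph{The payoffs.} Let $q_i$ be optimal multipliers of the constraints $z_i=1$. By linear programming duality, $q(\cN)=V^*$ and $f\le\sum_iq_iz_i$ on the whole cone. Take an optimal plan for $\cS$. If one of its platoons enters $e$ at a time outside $T_e$, then the two neighboring points of $T_e$ lie in the windows of all its members. Split the unit weight of the platoon between these two points so that the mean time is unchanged. The result is a point of the cone with $f=v(\cS)$ at which $z$ is the indicator vector of $\cS$. Hence $v(\cS)\le q(\cS)$.
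\end{proof}

By Lemma~\ref{lem:lp}, any plan for $\cN$ with grace period $g$ and benefit $B\ge V^*$ yields a $g$-stable agreement, with payoffs
\begin{equation}\label{eq:payoff}
x_i=q_i+\frac{B-V^*}{N}.
\end{equation}
Averaging $q$ within each class of identical trucks preserves both of its properties, so identical trucks can be paid equally. It remains to earn $V^*$ with an actual plan.

\section{Schedules that finance the allocation}\label{sec:schedule}

\subsection{A shifted timetable}

Fix a period $W>0$ and a phase $\theta\in[0,W)$. On segment $e$, the grid $\pi_e+\theta+W\mathbb{Z}$ divides the time axis into \emph{cells} of the form $(t-W,t]$. The timetable rule is:
\begin{equation}\label{eq:rule}
\text{if } m_{i,e} \text{ lies in the cell } (t-W,t], \text{ then truck } i \text{ enters } e \text{ at time } t+h_eW.
\end{equation}
Trucks whose means lie in the same cell can therefore travel together.

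\begin{lemma}\label{lem:feasible}
In an instance with $r$ layers, rule \eqref{eq:rule} gives delays that are feasible with grace period $g=rW$. The waiting cost of truck $i$ is at most $\kappa_i\mu_i$.
\end{lemma}

\begin{proof}
By construction,
\[
\mu_{i,e}+h_eW\le d_{i,e}<\mu_{i,e}+(h_e+1)W .
\]
Since $0\le\mu_{i,e}\le\Delta_i$, this gives $0\le d_{i,e}\le\Delta_i+g$ and $(d_i-g)^+\le\mu_i$. Let $e'$ follow $e$ on the route of $i$, so that $\mu_{i,e'}\ge\mu_{i,e}$. If $h_{e'}>h_e$, the displayed bounds give $d_{i,e'}\ge d_{i,e}$. Otherwise, $c=a_{i,e}-\pi_e-\theta$ has the same value on both segments. On both, the delay is the same nondecreasing function $W\lceil(\mu+c)/W\rceil-c+h_eW$ of the mean delay $\mu$.
\end{proof}

We now choose $\theta$ uniformly at random and compare savings on each segment separately. Fix a segment, drop the index $e$, and scale time so that $\Delta=1$. The \emph{loss} of a platoon is the sum of $s_i(N)-s_i(p)$ over its members $i$, where $p$ is the position of $i$. For flat savings, it is the value $\epsilon_i$ of the leader. In both actual and fractional plans, the total saving equals $\sum_is_i(N)$ minus the total loss. It thus suffices to show that the expected loss of the timetable does not exceed the fractional loss.

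The union of the windows consists of disjoint closed intervals, which we call \emph{components}. Each truck and each fractional platoon belongs to one component. We form platoons within each component separately, so fix one component from now on.

Sort its fractional platoons by time, and lay them consecutively on $[0,Y)$ as half-open intervals whose lengths are their weights. Let $A_u$ be the platoon at $u$, and $Q(u)$ its entry time. The set $P_i=\{u:i\in A_u\}$ has measure one. Hence $Y\ge1$ and $m_i=\int_{P_i}Q$. The number $Y-1$ counts the platoons that a complete merger would save. The next lemma relates it to the spread of the means through the moving average
\[
G(u):=\int_u^{u+1}Q,\qquad 0\le u\le Y-1 .
\]
The function $G$ is continuous, piecewise linear and nondecreasing.

\begin{lemma}\label{lem:average}
All means $m_i$ lie in $[G(0),G(Y-1)]$. For all but finitely many $u\in[0,Y-1]$:

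\noindent (i) $G'(u)=Q(u+1)-Q(u)\le2$;

\noindent (ii) if $G'(u)>1$, then $m_i\le G(u)\le m_j$ for all $i\in A_u$ and $j\in A_{u+1}$.
\end{lemma}

\begin{proof}
The first claim holds because $Q$ is nondecreasing and $|P_i|=1$. Now let $u$ and $u+1$ be interior points of platoon intervals.

(i) Suppose that $Q(u+1)-Q(u)>2$. The midpoint of these two times lies in the component, and thus in the window of some truck $i$. This window has length at most one, so it lies strictly between $Q(u)$ and $Q(u+1)$. Since $Q$ is constant near $u$ and near $u+1$, we get $P_i\subseteq[u+\eta,u+1-\eta]$ for some $\eta>0$. This contradicts $|P_i|=1$.

(ii) The window of $i\in A_u$ contains $Q(u)$, so it ends before $Q(u+1)$. Thus $P_i\subseteq[0,u+1]$, and monotonicity of $Q$ gives $m_i\le G(u)$. In the same way, $P_j\subseteq[u,Y)$ and $m_j\ge G(u)$.
\end{proof}

Let $K$ be the number of cells that contain a mean. By Lemma~\ref{lem:average},
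\begin{equation}\label{eq:cells}
\max_im_i-\min_im_i\le2(Y-1),
\qquad\text{and hence}\qquad
\E K\le1+\frac{2(Y-1)}{W}.
\end{equation}

\subsection{Flat savings}

\begin{theorem}\label{thm:flat}
Consider an instance with $r$ layers, flat savings and $M=\infty$. For
\[
g=r(\rho+1)\Delta,
\]
a $g$-stable agreement exists and can be computed in polynomial time.
\end{theorem}

\begin{proof}
Take $W=\rho+1\ge2$, in units of $\Delta$. The trucks of the fixed component that share a cell form one platoon, led by a member with the smallest $\epsilon_i$. Scale money so that the smallest $\epsilon_i$ in the component is one. Then all $\epsilon_i$ lie in $[1,\rho]$.

(S1) \emph{Reduction to two types.} For $\lambda\in[1,\rho]$, call truck $i$ \emph{cheap} if $\epsilon_i\le\lambda$. At least one truck is cheap. Let $K_\lambda$ be the number of occupied cells without a cheap truck. Let $Z_\lambda$ be the measure of the set of $u$ for which $A_u$ has no cheap truck. Then
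\begin{equation}\label{eq:layercake}
\text{timetable loss}=K+\int_1^\rho K_\lambda\,d\lambda,
\qquad
\text{fractional loss}\ge Y+\int_1^\rho Z_\lambda\,d\lambda .
\end{equation}

(S2) \emph{Cells without a cheap truck.} We claim that
\begin{equation}\label{eq:key}
W\,\E K_\lambda\le(Y-1)+2Z_\lambda .
\end{equation}
The left-hand side is the measure of the set of $t$ such that $(t-W,t]$ contains a mean, but no mean of a cheap truck. Let $c_1\le\dots\le c_k$ be the means of the cheap trucks. Every such $t$ lies in $[G(0),c_1)$, in some $[c_j+W,c_{j+1})$, or in $[c_k+W,G(Y-1)+W)$. Therefore,
\begin{equation}\label{eq:gaps}
W\,\E K_\lambda\le\big(c_1-G(0)\big)+\sum_{j<k}(c_{j+1}-c_j-W)^++\big(G(Y-1)-c_k\big).
\end{equation}
Each term corresponds to an open interval $J$. This is either an inner interval $(c_j,c_{j+1})$, or one of the outer intervals $(G(0),c_1)$ and $(c_k,G(Y-1))$. The sets $U_J=G^{-1}(J)$ are disjoint subsets of $[0,Y-1]$, and $|J|=\int_{U_J}G'$. There are two cases.

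(C1) $J$ is inner and $|J|\le4$. Its term is at most $(|J|-2)^+\le|J|/2$, which is at most $|U_J|$ by Lemma~\ref{lem:average}(i).

(C2) $J$ is outer, or $|J|>4$. Let $u\in U_J$ be a point at which Lemma~\ref{lem:average} applies and $G'(u)>1$. Suppose that $A_u$ contains a cheap truck $i$ and $A_{u+1}$ contains a cheap truck $j$. By Lemma~\ref{lem:average}(ii), their means lie on opposite sides of $J$, so $J$ is inner. Moreover,
\[
|J|\le m_j-m_i\le\big(Q(u+1)+1\big)-\big(Q(u)-1\big)\le4,
\]
a contradiction. Hence $u$ belongs to the set $X$ of points for which $A_u$ or $A_{u+1}$ has no cheap truck. Almost everywhere on $U_J$, we thus have $G'\le1$ outside $X$ and $G'\le2$ on $X$. The term of $J$ is at most $|J|\le|U_J|+|U_J\cap X|$.

Summing over all $J$ in \eqref{eq:gaps} and using $|X|\le2Z_\lambda$ proves \eqref{eq:key}.

(S3) \emph{Conclusion.} By \eqref{eq:cells}, \eqref{eq:layercake} and \eqref{eq:key}, the expected timetable loss is at most
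\[
1+\frac{2+(\rho-1)}{W}(Y-1)+\frac2W\int_1^\rho Z_\lambda\,d\lambda
\ \le\ Y+\int_1^\rho Z_\lambda\,d\lambda ,
\]
which is at most the fractional loss. Summing over all components and segments, some phase $\theta$ gives at least the total saving of the fractional plan. The grouping into cells changes only at the phases $(m_{i,e}-\pi_e)\bmod W$, so such a phase can be found in polynomial time. By Lemma~\ref{lem:feasible}, the resulting plan is feasible and has benefit $B\ge V^*$. The payoffs \eqref{eq:payoff} complete the agreement.
\end{proof}

Taking $\cS=\cN$ shows that the timetable earns at least the optimum of the original scheduling problem, although this optimum is never computed. The guarantee holds for the single timetable that is selected, so the trucks bear no risk from the random phase.

\subsection{Position-dependent savings and size limits}

\begin{theorem}\label{thm:general}
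Consider an instance with $r$ layers and savings that are nondecreasing in position. A $g$-stable agreement exists and can be computed in polynomial time

\noindent (i) for $g=r(8\rho-6)\Delta$, if $M=\infty$;

\noindent (ii) for $g=2r(8\rho-6)\Delta$, with platoons of size at most $3M$, if $M<\infty$.
\end{theorem}

\begin{proof}
Take $W=g/r$, which is at least $2$ in units of $\Delta$, and fix a component. Scale money so that $\min_is_i(2)=1$ on the segment. Define the \emph{reduced loss} of truck $i$ by $\delta_i(1)=s_i(N)-1$ and $\delta_i(p)=s_i(N)-s_i(p)$ for $p\ge2$. It is nonnegative and nonincreasing in $p$. The loss of a platoon is one plus the reduced loss of its members. By \eqref{eq:rho}, the reduced loss of any platoon is at most $\rho-1$.

(S1) \emph{One cell.} Let $C$ be the set of trucks in an occupied cell, and $n=|C|$. Set $k_C=1$ if $M=\infty$, and $k_C=\lceil n/(3M)\rceil$ otherwise. In both cases $k_C\le n/\min\{n,M\}$. Restrict each fractional platoon to $C$, keeping the order of the remaining members and closing the gaps. We claim that $C$ can be arranged in $k_C$ platoons of size at most $3M$ whose reduced loss is at most the weighted reduced loss of the restricted platoons.

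Each restricted platoon has at most $\min\{n,M\}$ members, and their weighted sizes sum to $n$. The total weight in positions $1,\dots,p$ is therefore at least
\[
n\min\Big\{1,\frac{p}{\min\{n,M\}}\Big\}\ \ge\ \min\{n,k_Cp\}.
\]
Sort the weighted truck--position pairs by position, and cut them into $n$ consecutive pieces of weight one. By the last bound, piece $j$ contains only positions up to $\lceil j/k_C\rceil$. The weights of the trucks in the pieces form a doubly stochastic matrix. Charging $\delta_i(\lceil j/k_C\rceil)$ to truck $i$ in piece $j$ does not increase the weighted reduced loss. By the Birkhoff--von Neumann theorem, some one-to-one assignment of trucks to pieces costs no more. Deal the trucks in the order of their pieces to $k_C$ platoons in turn. The $j$th truck then has position $\lceil j/k_C\rceil\le3M$, which proves the claim.

(S2) \emph{Split platoons.} The means of the members of $A_u$ lie within distance one of $Q(u)$. By \eqref{eq:cells}, they span an interval of length at most $\min\{2,2(Y-1)\}\le W$. Thus $A_u$ meets at most two cells, and the total weight $\sigma$ of the platoons that meet two cells satisfies
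\[
\E\sigma\le\frac{Y\min\{2,2(Y-1)\}}{W}\le\frac{4(Y-1)}{W}.
\]
The two parts of a split platoon have reduced loss at most $2(\rho-1)$ together. Hence, by (S1),
\begin{equation}\label{eq:excess}
\text{timetable loss}-\text{fractional loss}\ \le\ \sum_Ck_C-Y+2(\rho-1)\sigma .
\end{equation}

(S3) \emph{Conclusion.} If $M=\infty$, then $\sum_Ck_C=K$. By \eqref{eq:cells}, the expectation of the right-hand side of \eqref{eq:excess} is at most
\[
(Y-1)\Big(\frac{8\rho-6}{W}-1\Big)=0 .
\]
If $M<\infty$, the component has at most $MY$ trucks. Since $\lceil Y/3\rceil\le(Y+1)/2$ for $Y\ge1$,
\[
\sum_Ck_C\le\lceil Y/3\rceil+K-1\le\frac{Y+1}{2}+K-1 .
\]
The expectation is now at most $(Y-1)\big((8\rho-6)/W-1/2\big)=0$. The proof ends as in step (S3) of Theorem~\ref{thm:flat}, with one assignment problem solved for each set $C$.
\end{proof}

\begin{remark}\label{rem:variants}
The proof of Lemma~\ref{lem:feasible} needs the equality in Definition~\ref{def:layers}(2) only modulo $W$. A layer may therefore contain cycles, and charging stops, that last a whole number of periods. For $r=1$, both theorems also hold if all trucks, inside and outside the agreement, may wait only at their origins. One then requires constant mean delays along each route in Lemma~\ref{lem:lp}, and rule \eqref{eq:rule} returns constant delays.
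\end{remark}

\subsection{Networks of small depth}

When the depth is small, the segments can be scheduled independently, and the dependence on $\rho$ disappears.

\begin{proposition}\label{prop:depth}
Let the savings be flat and $M=\infty$.

\noindent (i) If there is a single segment, and $\Delta_i=\Delta$ and $\kappa_i=0$ for all $i$, then the core is nonempty.

\noindent (ii) If the depth is at most $L$, then an $L\Delta$-stable agreement exists.
\end{proposition}

\begin{proof}
Fix a component of a segment, and number its trucks so that $a_1\le a_2\le\cdots$. Let $\ell_i\le1$ be the total weight of the fractional platoons led by $i$. Set $b_0=0$ and $b_i=\ell_1+\dots+\ell_i$. The intervals $[b_{i-1},b_i)$ partition $[0,Y)$. Platoons led by trucks $j\le i$ enter no later than $a_i+\Delta$, and those led by trucks $j\ge i$ enter no earlier than $a_i$. Since $Q$ is nondecreasing, it follows that $Q(u)\in[a_i,a_i+\Delta]$ for all $u\in[b_{i-1},b_i)$.

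Choose $\xi$ uniformly in $[0,1)$. For each $u\in(\xi+\mathbb{Z})\cap[0,Y)$, open a platoon at time $Q(u)$, led by the truck $i$ with $u\in[b_{i-1},b_i)$. Truck $i$ leads at most once, and it does so with probability $\ell_i$. For every truck $j$, the set of $u$ with $Q(u)\in[a_j,a_j+\Delta]$ is a half-open interval that contains $P_j$, so it meets $\xi+\mathbb{Z}$. Every truck that does not lead can therefore join an open platoon with delay in $[0,\Delta]$. The expected loss is $\sum_i\ell_i\epsilon_i$, which is the fractional loss. Fix a value of $\xi$ that does at least as well.

In case (i), this is a plan with grace period $0$ and benefit at least $V^*$. In case (ii), add $h_e\Delta$ to all entry times on segment $e$. The delays on $e$ then lie in $[h_e\Delta,(h_e+1)\Delta]$, so they are nondecreasing along routes and at most $L\Delta$. No waiting cost is charged, and the benefit is again at least $V^*$. In both cases, use the payoffs \eqref{eq:payoff}.
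\end{proof}

\section{Trade-off between stability and waiting time}\label{sec:lower}

This section shows that the dependence on $\rho$ and on $L$ cannot be improved beyond constant factors. The bounds apply to all agreements, however they are computed.

\begin{theorem}\label{thm:lower}
The following statements hold with flat savings and no waiting costs.

\noindent (i) For every $\rho>1$ and $0\le g<(\rho-1)\Delta/2$, there is an instance with one layer, $M=\infty$, and two truck types with $\epsilon_{\rm F}/\epsilon_{\rm E}=\rho$ that has no $g$-stable agreement.

\noindent (ii) There is a constant $c_0>0$ such that, for every $L$ and $0\le g<(c_0L-1)\Delta$, some instance of depth at most $L$ with $M=\infty$ and $\rho=1$ has no $g$-stable agreement.

\noindent (iii) For every finite $M$, there is a single-segment instance in which, for every $g$, each $g$-stable agreement uses a platoon of size $2M-1$.
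\end{theorem}

\begin{proof}
Scale time so that $\Delta=1$. In (i) and (ii), we exhibit three coalitions that contain every truck exactly twice. Adding their constraints shows that the benefit $B$ of a stable agreement must satisfy
\begin{equation}\label{eq:cover}
B\ge\tfrac12\big(v(\cS_0)+v(\cS_1)+v(\cS_2)\big).
\end{equation}
Indices of these coalitions are taken modulo $3$.

\medskip
(i) Let $\epsilon_{\rm E}=1$, $\epsilon_{\rm F}=\rho$ and $n=\lfloor2g\rfloor+2$. Then $2g+1<n<\rho+1$.

(S1) \emph{The instance.} For $k=0,\dots,n$, there are an ET $E_k$ and an FPT $F_k$, both with start time $k/2$ and tolerance $1/2$. For $k=0,\dots,n-1$, there is an ET $H_k$ with start time $k/2$ and tolerance $1$. All trucks pass through the same sequence of hubs. Consecutive hubs are joined by parallel segments with equal driving times, so the instance has one layer. Between two consecutive hubs, a specified set of trucks shares one segment, and every other truck drives alone. The sequence consists of $R$ identical \emph{rounds}. A round has, for $k=0,\dots,n$ in order, two segments shared by $\{E_k,F_k\}$, followed if $k<n$ by one segment for each of the sets
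\[
\alpha_k=\{E_k,F_k,H_k,F_{k+1}\},\qquad
\beta_k=\{F_k,H_k,F_{k+1},E_{k+1}\}.
\]
The \emph{clock time} of a truck is its start time plus its current delay. Trucks on a shared segment can form a platoon exactly when their clock times agree. The \emph{excess} of a shared segment is its total loss minus one, which is nonnegative. The benefit of a plan for $\cN$ is $B_0$ minus its total excess, where $B_0$ is the saving obtained with a single ET-led platoon on every shared segment.

(S2) \emph{The coalitions.} Put $E_k$ and $F_k$ in $\cS_k$ with constant clock time $k/2$, and in $\cS_{k+1}$ with clock time $(k+1)/2$. Put $H_k$ in $\cS_k$ with clock time $k/2$, and in $\cS_{k+2}$ with clock time $(k+2)/2$. These times respect the tolerances. The following platoons form:
\begin{center}
\begin{tabular}{cccc}
\toprule
 & $\cS_k$ & $\cS_{k+1}$ & $\cS_{k+2}$\\
\midrule
$\alpha_k$ & $E_k,F_k,H_k$ & $E_k,F_k,F_{k+1}$ & $H_k,F_{k+1}$\\
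$\beta_k$ & $F_k,H_k$ & $F_k,F_{k+1},E_{k+1}$ & $H_k,F_{k+1},E_{k+1}$\\
\bottomrule
\end{tabular}
\end{center}
Each can be led by an ET. Half the total loss of the three plans is thus $3/2$ on each of $\alpha_k$ and $\beta_k$, and $1$ on each segment shared by $\{E_k,F_k\}$. The right-hand side of \eqref{eq:cover} is at least $B_0-nR$.

(S3) \emph{Any agreement.} Take a plan for $\cN$ with grace period $g$. Round all clock times down to multiples of $1/2$. On each shared segment, merge the trucks with equal rounded times under their cheapest leader. This does not increase the excess. The rounded time of a truck changes at most $2(1+g)$ times. Hence all rounded times are constant in all but at most $2N(1+g)$ rounds. Consider a round in which they are constant.

(C1) Some $E_k$ and $F_k$ have different times. Their two segments have total excess $2\rho\ge\rho+1$.

(C2) Every $E_k$ has the same time as $F_k$. The time of $F_0$ is at most $1/2+g$, and that of $F_n$ is at least $n/2>1/2+g$. Thus some $F_k$ and $F_{k+1}$ have different times, and both $\alpha_k$ and $\beta_k$ have excess at least one. If the time of $H_k$ differs from that of $F_{k+1}$, then $F_{k+1}$ drives alone on $\alpha_k$. Otherwise, $F_k$ drives alone on $\beta_k$. The two segments have total excess at least $\rho+1$.

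Consequently, $B\le B_0-(\rho+1)\big(R-2N(1+g)\big)$. Since $\rho+1>n$, this violates \eqref{eq:cover} for large $R$.

\medskip
(ii) Let all follower savings and tolerances equal one, and let $n=64$.

(S1) \emph{The instance.} The trucks are the pairs $(c,k)$ with $c\in\mathbb{Z}/3\mathbb{Z}$ and $k\in\{1,\dots,n\}$, and group $c$ consists of the trucks $(c,\cdot)$. A round has one shared segment for each pair of trucks $(c,k)$ and $(c+1,l)$, so it has $3n^2$ shared segments. Number the shared segments of $R$ rounds consecutively, each with driving time one. If the $j$th is shared by $(c,k)$ and $(c+1,l)$, give them the nominal entry times $3j$ and $3j-l/n$, respectively. Join the successive shared segments of each truck by private segments with the required driving times, which are positive. The depth is at most $6n^2R$. The two trucks can meet, and save one unit, exactly when their delays satisfy
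\begin{equation}\label{eq:meet}
d_{(c+1,l)}-d_{(c,k)}=l/n .
\end{equation}

(S2) \emph{The coalitions.} Let $\cS_c$ be the union of groups $c$ and $c+1$. With delay $0$ for every $(c,k)$ and delay $l/n$ for every $(c+1,l)$, it saves $n^2R$. The right-hand side of \eqref{eq:cover} is at least $\frac32n^2R$.

(S3) \emph{Any agreement.} Round all delays down to multiples of $1/n$, which preserves \eqref{eq:meet}. All rounded delays are constant in all but at most $3n^2(1+g)$ rounds. Consider a round in which they are constant. Let truck $(c,k)$ meet $f_k$ trucks of group $c+1$ and $b_k$ trucks of group $c-1$. For a given truck from each of these two groups, \eqref{eq:meet} allows at most one $k$ for which $(c,k)$ meets both. Thus $\sum_kf_kb_k\le n^2$, and the Cauchy--Schwarz inequality gives $\sum_k\min\{f_k,b_k\}\le n^{3/2}$.

Let each truck choose the neighboring group in which it has more meetings, and discard its meetings with the other group. At most $3n^{3/2}$ meetings are discarded. If $n_c$ trucks of group $c$ choose group $c+1$, then at most $\sum_cn_c(n-n_{c+1})$ meetings remain. This expression is affine in each $n_c$ and at most $n^2$ at every vertex of $[0,n]^3$. The round therefore saves at most $n^2+3n^{3/2}=\frac{11}{8}n^2$. Every other round saves at most $3n^2$, so
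\[
B\le\tfrac{11}{8}n^2R+9n^4(1+g).
\]
This violates \eqref{eq:cover} if $R>72n^2(1+g)$. Take $c_0=1/(864n^4)$ and $R=\lfloor L/(6n^2)\rfloor$. Since $1+g<c_0L$, we have $R\ge L/(12n^2)>72n^2(1+g)$.

\medskip
(iii) Take $N=2M-1$ identical trucks with unit savings on one segment. Every set of $M$ trucks has worth $M-1$. Averaging these constraints gives $x(\cN)\ge N(M-1)/M>N-2$. A plan with two or more platoons saves at most $N-2$.
\end{proof}

Part (i) shows how mixed energy causes instability. Coalitions compete for the ET $H_k$, which is wanted as a leader at two different times. An actual schedule must either delay a long chain of trucks or leave an FPT without a leader. The higher the fuel saving is relative to the electric saving, the longer the chain that must be delayed.

\begin{remark}\label{rem:corridor}
If trucks may wait only at their origins, then one round suffices in part (i). Within a round, the shared segments of each truck are consecutive. The private segments can then be removed, so in this variant the lower bound holds on a single corridor.
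\end{remark}

\section{Numerical example}\label{sec:example}

We use the savings of \citet{Bai2025a}, namely $0.07$ EUR/km for an FPT and $0.048$ EUR/km for an ET, so that $\rho\approx1.46$. Suppose that trucks tolerate at most $\Delta=10$ minutes and that platoon size is unrestricted. By Theorem~\ref{thm:flat}, a grace period of $25$ minutes suffices on every one-layer network, and $50$ minutes suffices on every two-layer network.

For a concrete instance, take the corridor of Remark~\ref{rem:corridor} with $n=2$ and waiting at origins only. It has five ETs, three FPTs and ten segments, each of length $100$ km. Table~\ref{tab:example} lists the benefits that follow from the proof of Theorem~\ref{thm:lower}(i). The three coalitions together force a total payoff of at least $107.6$ EUR, while the fleet earns at most $105.4$ EUR. The core is therefore empty at realistic savings. With a grace period of five minutes, all eight trucks can use the same clock time. They then earn $117.2$ EUR, which is at least $V^*$ because every segment carries a single ET-led platoon.

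\begin{table}[ht]
\centering
\caption{Benefits in the eight-truck corridor.}\label{tab:example}
\begin{tabular}{lr}
\toprule
Quantity & Benefit [EUR]\\
\midrule
Plans of $\cS_0$, $\cS_1$, $\cS_2$ & $65.6,\ 74.8,\ 74.8$\\
Total payoff required by \eqref{eq:cover} & $\ge107.6$\\
Whole fleet, no grace period & $\le105.4$\\
Whole fleet, grace period of five minutes & $117.2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

This paper determined how much extra waiting time makes a mixed-energy platooning agreement exactly stable against coalitions that keep their original deadlines. For fixed routes, flat savings, unrestricted platoon size and one layer, the worst-case grace period lies between $(\rho-1)\Delta/2$ and $(\rho+1)\Delta$, independently of the numbers of trucks and hubs. One linear program and a shifted timetable attain the upper bound. The method extends to position-dependent savings, and to size limits that the agreement may exceed threefold.

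Three questions remain open. The first is the exact constant in front of $\rho$. The second is whether a grace period independent of $\rho$ suffices on a single corridor when trucks may wait at intermediate hubs. The third is which fairness guarantees, beyond equal payoffs for identical trucks, can be added to \eqref{eq:payoff}.

\end{document}
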